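\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\E{\mathbb{E}}
\def\Ot{\widetilde{\mathcal{O}}}
\def\alg{\textbf{\texttt{GS-VR}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Variance-Reduced Decentralized Empirical Risk Minimization with Gram Sketching:\\ A Fifth-Root Law for Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many communication rounds a network needs to train a regularized linear model with a smooth convex loss, when each link carries one model-sized vector per round. For diameter~$D$ and condition number~$Q$, the black-box answer is~$D\sqrt Q$. We give an algorithm,~\alg, that needs only $\Ot(D+(D^4Q^2/p)^{1/5})$ rounds in dimension~$p$, for arbitrary data on any strongly connected directed graph. In particular, training costs no more than averaging, up to logarithmic factors, once~$pD\geq Q^2$. We then prove that the fifth root is optimal among all randomized algorithms, with no restriction on what the messages encode. For ridge regression, the two bounds determine the worst-case round complexity up to logarithmic factors in every regime of dimension, sample size and conditioning.
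\end{abstract}

\section{Introduction}
A data set is spread over the~$n$ nodes of a graph, with~$m_i\geq1$ samples at node~$i$. The nodes wish to fit a linear model to all~$N\triangleq\sum_im_i$ samples by solving
\begin{align*}
\mbox{P1}:\quad\min_{\mb x\in\mathbb R^p}f(\mb x)\triangleq\ell(\mb x)+\frac\mu2\|\mb x\|^2,\qquad
\ell(\mb x)\triangleq\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\phi_{i,j}\big(\langle\mb a_{i,j},\mb x\rangle\big).
\end{align*}
Ridge and logistic regression have this form, and they are standard motivating examples for decentralized finite-sum optimization.

Xin, Khan and Kar~\cite{XKK} combined gradient tracking with SAGA~\cite{SAGA} to obtain \texttt{GT-SAGA}, which converges linearly over directed graphs with doubly stochastic weights and sends two vectors per link in each iteration. Their bound is quadratic in the condition number~$Q$. Accelerated methods reduce this dependence to~$\sqrt Q$~\cite{Scaman,Kovalev,ADFS}, and lower bounds of order~$D\sqrt Q$ on graphs of diameter~$D$~\cite{Scaman,ADFS}, which build on~\cite{AS}, have led to these methods being called optimal. Those lower bounds, however, use components of high rank and confine the iterates to the span of what the local oracles return. A sample in~P1 has rank one, and a message can hold something other than a gradient. They therefore leave the communication cost of~P1 itself undetermined.

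We study this cost under the following assumptions.
\begin{assump}\label{a1}
Each~$\phi_{i,j}$ is convex and $1$-smooth with~$|\phi_{i,j}'(0)|\leq1$, each~$\|\mb a_{i,j}\|\leq1$, and~$Q\triangleq1/\mu\geq1$. The losses come from a commonly known family, and each is identified by a label of polylogarithmically many bits.
\end{assump}
The condition number of~\cite{XKK} is then~$Q+1$. By \emph{ridge regression} we mean $\phi_{i,j}(t)=\frac12(t-y_{i,j})^2$ with~$|y_{i,j}|\leq1$. Real responses are allowed there, because rounding them by~$\delta$ moves the minimizer~$\mb x^*$ by at most~$Q\delta$. No statistical assumption is made on the data or on its partition.
\begin{assump}\label{a2}
The graph is directed and strongly connected with diameter~$D\geq1$. The nodes know the graph,~$\mu$ and the~$m_i$, and they share a random string.
\end{assump}
\begin{assump}\label{a3}
In each round, each link carries an arbitrary message of~$B\geq p$ bits. Local computation is not charged.
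\end{assump}
An algorithm is $\epsilon$-accurate, for~$0<\epsilon\leq1$, if on every instance every node outputs an~$\widehat{\mb x}$ with $\E\|\widehat{\mb x}-\mb x^*\|^2\leq\epsilon$. The symbols~$\Ot$ and~$\widetilde\Theta$ hide factors polylogarithmic in~$NpQ/\epsilon$. We show that the worst-case number of rounds for ridge regression is
\begin{equation}\label{law}
\widetilde\Theta\left(D+\min\left\{\Big(\frac{D^4Q^2}{B}\Big)^{1/5},\ \frac{N^2}{B},\ \frac{p^2}{B}\right\}\right).
\end{equation}
The upper bound (Theorem~\ref{upper}) holds on every graph, and its first two branches hold for every loss in Assumption~\ref{a1}. The lower bound (Theorem~\ref{lower}) holds for every algorithm, on paths of at least logarithmic length.

Table~\ref{tab} compares the known rates for~$B=\widetilde\Theta(p)$, the message size of \texttt{GT-SAGA}. There~$\sigma$ is the second singular value of the weight matrix, which satisfies $D\leq1+\ln n/(1-\sigma)$. The black-box rates do not depend on~$p$, and their hard instances are high-dimensional. For linear models, high dimension instead helps: the condition number drops out once~$pD\geq Q^2$. By~\eqref{law}, this threshold is sharp up to logarithmic factors whenever~$N,p\geq Q$.

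\begin{table}[h]
\caption{Worst-case rounds for P1 with model-sized messages and $m_i=m$, up to logarithmic factors}\label{tab}
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}\hline
\textbf{Method}&\textbf{Communication rounds}\\\hline
\texttt{GT-SAGA}~\cite{XKK}&$\max\{m,\,Q^2/(1-\sigma)^2\}$\\\hline
Accelerated gossip methods, undirected graphs~\cite{Scaman,Kovalev,ADFS}&$\sqrt{Q/(1-\sigma)}$\\\hline
Accelerated gradient over spanning trees~\cite{Scaman}&$D\sqrt Q$\\\hline
Summing the normal equations, ridge regression only~\cite{VWW}&$D+p$\\\hline
The trade-off of~\cite{reuse}, with samples forwarded to one node&$D+(D^2Q)^{1/3}$\\\hline
\alg~\textbf{(this work)}&$D+(D^4Q^2/p)^{1/5}$\\\hline
\textbf{Lower bound for all algorithms (this work)}&$D+\min\{(D^4Q^2/p)^{1/5},\,N^2/p,\,p\}$\\\hline
\end{tabular}
\end{table}

Our algorithm is assembled from known parts: accelerated proximal steps~\cite{APP}, gradient-corrected subproblems~\cite{SVRG,DANE}, iterative dual random projection~\cite{DRP}, and the reuse of samples across subproblems~\cite{reuse}, which we implement by the random rounding of Saks and Zhou~\cite{SZ}. Sketching samples and features together was proposed for centralized ridge regression in~\cite{IPDS}. What is new in the upper bound is the round complexity that this combination achieves. Unlike the speedups in~\cite{DANE,DISCO}, it needs no similarity between the nodes.

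The lower bound is the main technical contribution. Earlier bit-level bounds for regression concern a single round or pass~\cite{AS,DKS}, or total communication without a tight dependence on conditioning~\cite{VWW,Ghadiri}. Recent bounds under bandwidth constraints~\cite{Tyurin} and for linear systems~\cite{DEM} are proved in oracle models. In our instance, the solution is obtained by repeatedly applying random unitary matrices held at the two ends of a path. This resembles pointer chasing~\cite{NW}, but the usual round-by-round argument incurs an error in every round and gives a weaker exponent. We make that error negligible by splitting each matrix into a product held by logarithmically many parties, and by exposing whatever the messages have biased, in the spirit of density restoration~\cite{GPW}. The posterior mean of the solution is then an explicit resolvent, whose growth we can follow.

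Two questions remain open. For non-quadratic losses, our bounds do not meet when~$p^2/B$ is the smallest branch of~\eqref{law}. In addition,~\alg\ uses spanning trees and a designated root, so it does not address nodes that know only their own gossip weights.

Section~\ref{s:alg} presents~\alg, Section~\ref{s:up} analyzes it, and Section~\ref{s:low} proves the lower bound.

\section{\alg: Algorithm Description}\label{s:alg}
Gram-sketched variance reduction (\alg) runs an accelerated proximal point method at a root node. For a parameter~$\lambda\in[\mu,1]$, define
\[
\prox(\mb y)\triangleq\argmin_{\mb x}\Big\{f(\mb x)+\frac\lambda2\|\mb x-\mb y\|^2\Big\},\qquad\Lambda\triangleq\lambda+\mu,\qquad\gamma\triangleq\mu/\Lambda .
\]
Each proximal step is reduced to a few problems on a list~$S$ of only~$s=\lceil30/\lambda\rceil$ samples:
\begin{equation}\label{small}
\min_{\mb x}\ \ell_S(\mb x)+\frac\Lambda2\|\mb x-\mb c\|^2,\qquad\ell_S(\mb x)\triangleq\sum_{j\in S}w_j\phi_j(\langle\mb a_j,\mb x\rangle).
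\end{equation}
Here samples carry a single index, and the weights~$w_j>0$ sum to one; in Algorithm~\ref{A} they equal~$1/s$. The dual of~\eqref{small} couples the samples only through their Gram matrix. The root can therefore precondition it using the sketches~$\Gamma\mb a_j$, where~$\Gamma$ is a Gaussian matrix with~$\Ot(s)$ rows.

Let $\mb x(\mb u)\triangleq\mb c-\Lambda^{-1}\sum_jw_ju_j\mb a_j$. The routine \textsc{Solve}$(S,\mb c)$ starts at~$\mb u=\mb 0$, applies the update
\begin{equation}\label{dual}
\mb u^+=\argmin_{\mb v}\ \sum_{j\in S}w_j\Big(\phi_j^*(v_j)-v_j\langle\mb a_j,\mb x(\mb u)\rangle\Big)+\frac1{2\Lambda}\Big\|\sum_{j\in S}w_j(v_j-u_j)\Gamma\mb a_j\Big\|^2
\end{equation}
$I$ times, and returns~$\mb x(\mb u)$. The network supplies~$\mb x(\mb u)$ and the inner products, and the root performs the minimization. If~$|S|>p$, the root is sent the~$\mb a_j$ themselves and runs \textsc{Solve} alone.

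\begin{algorithm}[H]
\caption{\alg\ at the root}\label{A}
\begin{algorithmic}[1]
\Require $\lambda$, iteration counts~$H,J,I$, grid width~$\eta$, and~$\mb x^0=\mb y^0=\mb 0$.
\State From the shared string, draw~$\Gamma$ and lists~$S_1,\dots,S_J$ of~$s$ i.i.d.\ samples, choosing~$(i,j)$ with probability~$\frac1{nm_i}$.
\State Collect the label and the sketch of every listed sample.\Comment{Done only once}
\For{$t=0,\dots,H-1$}
\State $\mb z\gets\mb 0$
\For{$h=1,\dots,J$}
\State $\mb c\gets\Lambda^{-1}\big(\lambda\mb y^t-\nabla\ell(\mb z)+\nabla\ell_{S_h}(\mb z)\big)$\Comment{One broadcast and one network sum}
\State $\mb z\gets$ \textsc{Solve}$(S_h,\mb c)$
\EndFor
\State $\mb x^{t+1}\gets$ the point of~$\eta\mathbb Z^p+\boldsymbol\xi^t$ nearest to~$\mb z$, with fresh uniform~$\boldsymbol\xi^t\in[0,\eta)^p$
\State $\mb y^{t+1}\gets\mb x^{t+1}+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(\mb x^{t+1}-\mb x^t)$
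\EndFor
\State Project~$\mb x^H$ onto the ball of radius~$Q$ and broadcast it.
\end{algorithmic}
\end{algorithm}

The set-up takes about~$s^2/B$ rounds and the loop about~$D\sqrt{Q/s}$ rounds. Balancing the two produces the fifth root.

\section{\alg: Convergence Analysis}\label{s:up}
\subsection{Preliminaries}
In this section, \emph{polynomial} and \emph{polylogarithmic} refer to~$NpQ/\epsilon$. Since~$\|\nabla f(\mb 0)\|\leq1$, we have~$\|\mb x^*\|\leq Q$. We use three standard facts. The first follows by pipelining along shortest-path trees into and out of the root.
\begin{lem}\label{pipe}
Summing local vectors of~$h$ polylogarithmic-length words at the root, or broadcasting one such vector, takes~$\Ot(D+h/B)$ rounds. So does collecting~$h$ words from known owners.
\end{lem}
The second is the Gaussian subspace embedding~\cite{Woodruff}.
\begin{lem}\label{embed}
Fix a subspace of dimension at most~$s$. A suitably normalized Gaussian matrix~$\Gamma$ with~$\mc O(s+\log\frac1\delta)$ rows satisfies $\frac34\|\mb v\|^2\leq\|\Gamma\mb v\|^2\leq\frac54\|\mb v\|^2$ on the whole subspace with probability at least~$1-\delta$.
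\end{lem}
The third is the bound for inexact accelerated gradients~\cite[Proposition~4]{SLB}, applied to the Moreau envelope of~$f$, which is $\lambda$-smooth and $\lambda\gamma$-strongly convex.
\begin{lem}\label{outer}
If~$\mb y^t$ is updated as in Algorithm~\ref{A} and $\|\mb x^{t+1}-\prox(\mb y^t)\|\leq\zeta$ for all~$t$, then
$\|\mb x^t-\mb x^*\|=\mc O\big(\gamma^{-3/2}[(1-\sqrt\gamma)^{t/2}\|\mb x^*\|+\zeta]\big)$.
\end{lem}

\subsection{Auxiliary Results}
We first show that \textsc{Solve} converges at a rate that does not depend on conditioning.
\begin{lem}\label{solve}
If the conclusion of Lemma~\ref{embed} holds on the span of~$\{\mb a_j\}_{j\in S}$, then \textsc{Solve}$(S,\mb c)$ returns a point within $\mc O\big(3^{-I}Q(Q+\|\mb c\|)\big)$ of the minimizer of~\eqref{small}.
\end{lem}
\begin{proof}
Let~$G$ and~$\widetilde G$ be the matrices of the forms $\Lambda^{-1}\|\sum_jw_jv_j\mb a_j\|^2$ and $\Lambda^{-1}\|\sum_jw_jv_j\Gamma\mb a_j\|^2$, and let~$W=\mathrm{diag}(w_j)$. Then $-\frac13\widetilde G\preceq\widetilde G-G\preceq\frac13\widetilde G$. Let~$\mb x^\circ$ minimize~\eqref{small} and set $u^\circ_j=\phi_j'(\langle\mb a_j,\mb x^\circ\rangle)$. Then~$\mb x(\mb u^\circ)=\mb x^\circ$, and~$\mb u^\circ$ is a fixed point of~\eqref{dual}.

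Put $\mb e=\mb u-\mb u^\circ$ and $\mb e^+=\mb u^+-\mb u^\circ$. Each~$\phi_j^*$ is $1$-strongly convex, so subtracting the two optimality conditions gives
\[
\|\mb e^+\|_{W+\widetilde G}^2\leq\langle(\widetilde G-G)\mb e,\mb e^+\rangle\leq\tfrac13\|\mb e\|_{W+\widetilde G}\|\mb e^+\|_{W+\widetilde G}.
\]
The claim follows from $\|\mb x(\mb u)-\mb x^\circ\|^2=\Lambda^{-1}\|\mb e\|_G^2$ and $|u_j^\circ|\leq1+\|\mb x^\circ\|\leq1+\|\mb c\|+\Lambda^{-1}$.
\end{proof}

Next, a stability argument in the style of~\cite{BE} shows that~$30/\lambda$ samples suffice for one variance-reduced step.
\begin{lem}\label{vr}
Fix~$\mb y,\mb z$, and let $F=f+\frac\lambda2\|\cdot-\mb y\|^2$ have minimum value~$F^\circ$. Draw~$S$ and form~$\mb c$ as in Algorithm~\ref{A}, and let~$\mb x$ minimize~\eqref{small}. Then $\E F(\mb x)-F^\circ\leq\frac14(F(\mb z)-F^\circ)$.
\end{lem}
\begin{proof}
Let~$\psi_j$ be~$\phi_j(\langle\mb a_j,\cdot\rangle)$ minus its linearization at~$\mb z$. Then $F=\E_j\psi_j+\psi_0$, where~$\psi_0$ is a $\Lambda$-strongly convex quadratic. The point~$\mb x$ minimizes $F_S=\frac1s\sum_{j\in S}\psi_j+\psi_0$, and~$F_S(\mb z)=F(\mb z)$.

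Let~$\mb x'$ be the minimizer after the first sample is replaced by an independent copy~$1'$. Strong convexity of the common part of the two objectives gives
\[
\|\mb x-\mb x'\|\leq\big(\|\nabla\psi_1(\mb x)\|+\|\nabla\psi_{1'}(\mb x')\|\big)/(\Lambda s).
\]
With $v=\E\|\nabla\psi_1(\mb x)\|^2$, this yields $\E\|\mb x-\mb x'\|^2\leq4v/(\Lambda s)^2$. Smoothness of~$\psi_1$ and~$\Lambda s\geq30$ now imply
\[
g\triangleq\E[F(\mb x)-F_S(\mb x)]=\E[\psi_1(\mb x')-\psi_1(\mb x)]\leq\frac{2v}{\Lambda s}+\frac{2v}{(\Lambda s)^2}\leq\frac v{10}.
\]
Since~$\psi_j$ is convex and $1$-smooth with~$\nabla\psi_j(\mb z)=\mb 0$, we have $\frac12\|\nabla\psi_j(\mb x)\|^2\leq\psi_j(\mb z)-\psi_j(\mb x)-\langle\nabla\psi_j(\mb x),\mb z-\mb x\rangle$. Averaging over~$j\in S$ and using~$\nabla F_S(\mb x)=\mb 0$ and the convexity of~$\psi_0$, we get
\[
v\leq2\E[F(\mb z)-F_S(\mb x)]\leq2(F(\mb z)-F^\circ+g).
\]
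Hence $g\leq\frac14(F(\mb z)-F^\circ)$. Finally, $\E F_S(\mb x)\leq\E F_S(\prox(\mb y))=F^\circ$.
\end{proof}

Together, these lemmas give a proximal solver that works with finitely many bits.
\begin{lem}\label{inner}
Let~$\|\mb y\|$ and~$1/\delta$ be polynomially bounded, with~$\mb y$ independent of the set-up. There are polylogarithmic choices of~$I$, $J$ and the word length for which the inner loop returns~$\mb z$ with $\|\mb z-\prox(\mb y)\|\leq\delta$, with probability at least~$1-\delta$. The set-up takes~$\Ot(D+s^2/B)$ rounds and the inner loop takes~$\Ot(D)$ rounds.
\end{lem}
\begin{proof}
Suppose first that~\eqref{small} is solved exactly. By Lemma~\ref{vr} and Markov's inequality, a logarithmic~$J$ gives error~$\delta/3$ with probability~$1-\delta/2$. By Lemma~\ref{embed}, $\Ot(s)$ rows embed all~$J$ spans with probability~$1-\delta/2$. The exact update of~$\mb z$ is $(2/\Lambda)$-Lipschitz, so by Lemma~\ref{solve} a polylogarithmic~$I$ adds at most~$\delta/3$ to the error.

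The loop consists of~$\mc O(IJ)$ steps. Each is an affine map, a gradient evaluation, or the minimization~\eqref{dual}, which is $(\min_jw_j)$-strongly convex. A step therefore enlarges magnitudes and earlier errors by at most a polynomial factor. Rounding its data, including the sketches, adds an error at most polynomial times the precision times the current magnitude. Polylogarithmic words thus add at most~$\delta/3$. Outside the events above, numbers that overflow are clipped.

The set-up collects~$\Ot(s^2)$ words, and every later sum or broadcast has~$\mc O(p)$ words. Lemma~\ref{pipe} and~$B\geq p$ give the round counts.
\end{proof}

\subsection{Main Results}
It remains to justify using the same lists in every proximal step.
\begin{theorem}\label{upper}
Under Assumptions~\ref{a1}--\ref{a3},~\alg\ is $\epsilon$-accurate after $\Ot\big(D+(D^4Q^2/B)^{1/5}\big)$ rounds. Moreover, $\epsilon$-accuracy can be reached in~$\Ot(D+N^2/B)$ rounds, and for ridge regression in~$\Ot(D+p^2/B)$ rounds.
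\end{theorem}
\begin{proof}
Consider an ideal run that uses the same shifts~$\boldsymbol\xi^t$ but rounds~$\prox(\mb y^t)$ in place of~$\mb z$. Its iterates are independent of the set-up. By Lemma~\ref{outer} with~$\zeta=\eta\sqrt p$, they are polynomially bounded, and some~$H=\Ot(\gamma^{-1/2})$ and inverse polynomial~$\eta$ give $\|\mb x^H-\mb x^*\|^2\leq\epsilon/2$.

At each ideal~$\mb y^t$, the inner loop errs by more than~$\delta$ with probability at most~$\delta$. Some coordinate of~$\prox(\mb y^t)$ lies within~$\delta$ of a rounding boundary with probability at most~$2p\delta/\eta$. If neither event ever occurs, the real and ideal runs coincide by induction. Choose~$\delta$ with $H\delta(1+2p/\eta)\leq\epsilon/(8Q^2)$. The output is always within~$2Q$ of~$\mb x^*$, so it is $\epsilon$-accurate.

By Lemma~\ref{inner}, the number of rounds is $\Ot\big(\lambda^{-2}/B+D\sqrt{\lambda Q}\big)$. The choice $\lambda=\max\{\mu,(BD)^{-2/5}Q^{-1/5}\}$ gives the first bound.

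For the second bound, call \textsc{Solve} once on all~$N$ samples, with weights~$1/(nm_i)$, $\Lambda=\mu$ and~$\mb c=\mb 0$. For the third, sum the~$p\times p$ normal equations at the root. Precision is handled as in Lemma~\ref{inner}.
\end{proof}

\section{A Matching Lower Bound}\label{s:low}
\subsection{Preliminaries}
We first study a game with~$2k$ parties. Party~$i$ holds a matrix~$U_i$, and these matrices are independent and Haar distributed on the unitary group of~$\mathbb C^d$. Parties~$1,\dots,k$ form side~$0$ and the others form side~$1$. For~$T\geq2$ and~$\rho=1-1/T$, define
\[
V_0=U_k\cdots U_1,\quad V_1=U_{2k}\cdots U_{k+1},\quad V(\mb x_0,\mb x_1)=(V_1\mb x_1,V_0\mb x_0),\quad R=(I-\rho V)^{-1}.
\]
We call~$\mb x_0$ and~$\mb x_1$ the components of a vector of~$\mathbb C^{2d}$ on sides~$0$ and~$1$.

A protocol has~$r$ turns, in which the two sides are alternately active, with either side first. In a turn, the active parties write strings on a public board, in a prescribed order and with prescribed lengths. A party may write many times. Each string is a function of the board and of the writer's matrix. Let~$\Pi$ be the final board and~$|\Pi|$ its length. We assume
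\begin{equation}\label{cond}
k\geq C_0\log d,\qquad d\geq C_1k^2T,\qquad1\leq r\leq T,\qquad|\Pi|\leq\frac{d^2}{C_1k},
\end{equation}
where~$C_0,C_1$ are sufficiently large absolute constants. A random quantity is \emph{negligible} if its expected norm is at most~$d^C2^{-k/C}$, for an absolute constant~$C$ that does not depend on~$C_0$. All quantities to which we apply this term are polynomially bounded in~$d$, so it does not matter whether~$L^1$ or~$L^2$ is used.

For the analysis, we interleave the protocol with \emph{queries}. A forward or backward query publicly reveals~$U_i\mb v$ or~$U_i^*\mb v$, for a unit vector~$\mb v$ determined by the public history. The queries determine~$U_i$ on a subspace. The orthogonal complements of this subspace and of its image are the \emph{unknown domain} and \emph{unknown range} of party~$i$. Under the \emph{reference law}, the~$U_i$ agree with all answers and are independent Haar maps between their unknown domains and ranges.

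Given the history, every string and every answer constrains a single matrix. The posterior is therefore the reference law conditioned on a product set, and \emph{the~$U_i$ remain independent}. Let~$\omega\in(0,1]$ be the reference probability of that set. By Bayes' rule, $\omega_{\rm new}/\omega_{\rm old}$ after a string is the posterior probability of that string. After queries, it is the density of the posterior law of the answers with respect to their reference law.

Each query is completed by forward and backward queries to the other parties of the same side. The unknown range of one party is then the unknown domain of the next, and~$V$ is known on a subspace~$\mc K=\mc K_0\oplus\mc K_1$. With~$P$ the orthogonal projection onto~$\mc K$, define
\[
Z=\rho VP,\qquad Y=(I-Z)^{-1},\qquad M=Y+Y^*-I .
\]
These matrices are public, and~$\|Y\|\leq T$. For a unit \emph{source} vector~$\mb b$, the \emph{estimate} is~$\mb y=Y\mb b$ and the \emph{residual} is~$\mb w=(I-P)\mb y$. Let~$P_\perp$ project onto~$(V\mc K)^\perp$. From $(I-\rho V)\mb y=\mb b-\rho V\mb w$ and $M=Y^*(I-Z^*Z)Y=Y(I-ZZ^*)Y^*$, we obtain
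\begin{equation}\label{basic}
R\mb b-\mb y=\rho RV\mb w,\qquad\|\mb w\|^2\leq\mb b^*M\mb b,\qquad\|YP_\perp\|_F^2\leq\tr M .
\end{equation}

When everything is known,~$M$ equals~$M_\infty\triangleq R+R^*-I$, whose moments are easy to bound.
\begin{lem}\label{moments}
If~$\mb b$ is a unit vector supported on one side, then $\E(\mb b^*M_\infty\mb b)^2\leq2$ and $\E(\tr M_\infty)^2\leq6d^2$.
\end{lem}
\begin{proof}
Each diagonal block of~$M_\infty$ has the form $\sum_{j\in\mathbb Z}\rho^{2|j|}U^j$ with~$U$ Haar, and the two blocks have equal traces. Distinct powers are orthogonal in~$L^2$, by invariance under~$U\mapsto e^{\mathrm i\varphi}U$. For~$j\neq0$ we have $\E|\tr U^j|^2=\min\{|j|,d\}$~\cite{DE}. Invariance under conjugation then gives
\[
\E|\mb b^*U^j\mb b|^2=\frac{\E|\tr U^j|^2+d}{d(d+1)}\leq\frac2d .
\]
The two moments are thus at most~$1+4T/d$ and~$4(d^2+2Td)$, and~$T\leq d/4$.
\end{proof}

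\subsection{Auxiliary Results}
The bias that the history has created at party~$i$ is measured by
\[
\kappa_i\triangleq\sup_{\mb v,\mb e}\ \E\big\|\E[U_i\mb e\mid U_i\mb v]\big\|,
\]
where the expectations are under the posterior, and~$\mb v,\mb e$ range over complex-orthonormal pairs in the unknown domain. Let~$\kappa_i^{(h)}$ be the supremum of the expected value of~$\kappa_i$ after at most~$h$ further adaptive forward queries.\footnote{These finite-horizon values, and near-optimal strategies for them, are universally measurable~\cite{BS}.} Party~$i$ is \emph{regular} if~$\kappa_i^{(k)}\leq\frac12$. Initially, all these values are zero.

Although each regular party may have constant bias, a side of regular parties gives almost perfectly random answers.
\begin{lem}\label{fresh}
Suppose that all parties of a side are regular, and that the side then receives at most~$k$ adaptive forward queries to~$V$ at unit vectors of its unknown domain. Given the history before any one of these queries, its answer~$\mb g$ satisfies
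\[
\Big|\E F(\mb g)-\int F\Big|\leq\varepsilon\,\mathrm{Lip}(F)
\]
for every smooth real function~$F$ on the unit sphere of the unknown range. The integral is under the uniform law, and~$\varepsilon$ depends only on the history, with~$\E\varepsilon\leq\pi2^{-k}$.
\end{lem}
\begin{proof}
Take side~$0$. Let $[F]$ be the supremum of $|\mathrm dF(\mb v)[\mb e]|$ over complex-orthonormal~$\mb v,\mb e$. Set~$F_k=F$ and $F_{i-1}(\mb v)=\E F_i(U_i\mb v)$. Conditioning on~$U_i\mb v$ gives
\[
\mathrm dF_{i-1}(\mb v)[\mb e]=\E\Big(\mathrm dF_i(U_i\mb v)\big[\E[U_i\mb e\mid U_i\mb v]\big]\Big).
\]
The inner conditional mean is orthogonal to~$U_i\mb v$, so $[F_{i-1}]\leq\kappa_i[F_i]$.

By independence,~$\E F(\mb g)$ is a value of~$F_0$, and by unitarity~$\int F_0=\int F$. Any two unit vectors are joined by two quarter circles through a unit vector orthogonal to both. The oscillation of~$F_0$ is therefore at most~$\pi[F_0]$, and we may take~$\varepsilon=\pi\prod_i\kappa_i$.

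Now reveal the answers one party at a time, and let~$h_i$ be the number of the~$k$ queries that party~$i$ has not yet answered. Each answer changes only one factor of~$\prod_i\kappa_i^{(h_i)}$, and does not increase that factor in expectation. The product is thus a supermartingale. It starts at most at~$2^{-k}$ and dominates~$\prod_i\kappa_i$.
\end{proof}

An irregular party has a \emph{test}: at most~$k$ adaptive queries, followed by queries at a pair~$\mb v,\mb e$, such that the posterior mean~$\mb m$ of the last answer given all earlier answers satisfies~$\E\|\mb m\|>\frac12$. An \emph{extended turn} for the source~$\mb b$ consists of three stages:
\begin{enumerate}
\item Repeat~$k$ times: query~$V$ at the normalized active component of the current residual, unless that component is zero.
\item The active parties write their protocol strings. A \emph{silent} turn omits this stage.
\item While some active party is irregular, run its test and complete the queries.
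\end{enumerate}
If the total number of tests reaches~$\tau_0=\lfloor d/(20k)\rfloor$, we \emph{abort} and reveal all matrices. Otherwise, all~$2k$ parties are regular after each extended turn. We will use at most~$r$ protocol turns followed by at most~$\lceil kT\rceil+1$ silent turns. Before an abort, therefore,
\begin{equation}\label{dim}
\dim\mc K\leq(k+2)\tau_0+k(r+\lceil kT\rceil+1)\leq d/5 .
\end{equation}

Each test uses up~$\Omega(d)$ bits of the information on the board, so aborts are rare.
\begin{lem}\label{abort}
An abort has probability at most~$2^{-k}$.
\end{lem}
\begin{proof}
For a test, let~$\mc A$ be the event that~$\mb m\neq\mb 0$ and $\mathrm{Re}\langle\mb m/\|\mb m\|,U_i\mb e\rangle\geq\frac14$. This inner product, set to zero when~$\mb m=\mb 0$, is at most one and has posterior mean above~$\frac12$. Hence~$\mc A$ has posterior probability at least~$\frac14$. Under the reference law, the last answer is uniform on a sphere in real dimension at least~$8d/5$. The spherical cap bound then gives~$\mc A$ reference probability at most~$e^{-d/20}$.

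Put~$\theta=100/d$. H\"older's inequality on~$\mc A$ and on its complement gives, for a test,
\[
\E(\omega_{\rm new}/\omega_{\rm old})^{-\theta}\leq e^{-\theta d/20}+(3/4)^{1-\theta}\leq4/5 .
\]
For any other query this expectation is at most one, and for a string of~$h$ bits it is at most~$2^{\theta h}$. Since~$\omega\leq1$, the number~$\tau$ of tests satisfies $\E(5/4)^\tau\leq2^{\theta|\Pi|}$. By~\eqref{cond},
\[
\Pr(\tau\geq\tau_0)\leq2^{100d/(C_1k)}(4/5)^{\tau_0}\leq2^{-d/(100k)}\leq2^{-k}.\qedhere
\]
\end{proof}

We next compute the effect of one query in stage~1 when its answer is exactly uniform.
\begin{lem}\label{one}
Assume~\eqref{dim}. Write $\mb w=\alpha\mb u+\mb w_\circ$, where~$\alpha>0$, $\mb u$ is a unit vector on the active side, and~$\mb w_\circ$ lies on the other side. Suppose that~$\mb g=V\mb u$ is uniform on the unit sphere of the active side's unknown range. If primes denote values after the query, then
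\begin{align*}
&\text{(i)}\ \ \E\mb y'=\mb y,&&\text{(ii)}\ \ \E\|\mb w'\|^2\leq\|\mb w\|^2-(1-\rho^2)\alpha^2,\\
&\text{(iii)}\ \ \E\alpha'^2\leq\alpha^2/4,&&\text{(iv)}\ \ \E\|\mb y'-\mb y\|^2\leq2\alpha^2\tr M/d .
\end{align*}
\end{lem}
\begin{proof}
Let~$\mc N$ be that unknown range, of dimension~$d'\geq4d/5$, and let~$A=(I-P)Y$. For~$\mb g\in\mc N$, the sum $Y\mb g=\mb g+ZY\mb g$ is orthogonal. Hence $\|A\mb g\|^2=\|\mb g\|^2-(1-\rho^2)\|PY\mb g\|^2$, so~$A$ is a contraction on~$\mc N$.

Put~$z=\mb u^*A\mb g$. Since $Z'=Z+\rho\mb g\mb u^*$, the Sherman--Morrison formula gives
\[
\mb y'=\mb y+\frac{\rho\alpha}{1-\rho z}Y\mb g,\qquad\mb w'=\mb w_\circ+\frac{\rho\alpha}{1-\rho z}(I-\mb u\mb u^*)A\mb g .
\]
Multiply~$\mb g$ by an independent uniform phase. Both correction terms then average to zero, which proves~(i). The factor~$|1-\rho z|^{-2}$ averages to $(1-\rho^2|z|^2)^{-1}\leq(1-|z|^2)^{-1}$. Since $\|(I-\mb u\mb u^*)A\mb g\|^2\leq1-|z|^2$, this proves~(ii).

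Let~$a\leq1$ be the squared norm of the active component of~$A\mb g$. The same averaging gives
\[
\E\alpha'^2\leq\alpha^2\,\E\frac{a-|z|^2}{1-|z|^2}\leq\alpha^2\,\E a .
\]
If~$P\mb g=\mb 0$, then~$A\mb g=\mb g$ lies on the inactive side. The active component of~$A\mb g$ is thus given by a contraction of rank at most~$\dim\mc K$. So $\E a\leq\dim\mc K/d'\leq\frac14$, which proves~(iii).

Finally, choose orthonormal coordinates on~$\mc N$ in which~$|z|\leq|g_1|$. The matrix $\E[\mb g\mb g^*/(1-|g_1|^2)]$ is diagonal, with first entry~$1/(d'-2)$ and remaining entries~$1/(d'-1)$. Hence $\E\|\mb y'-\mb y\|^2\leq\alpha^2\|YP_\perp\|_F^2/(d'-2)$, and~\eqref{basic} gives~(iv).
\end{proof}

The point of stage~1 is that it moves the residual away from the parties who are about to speak.
\begin{lem}\label{turn}
In an extended turn, (i)--(iv) hold for each query of stage~1, conditionally on the history and up to negligible errors. After stage~1, the active component of the residual is negligible. Stages~2 and~3 change~$\mb y$ and~$\mb w$ negligibly.
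\end{lem}
\begin{proof}
Aborts contribute negligibly by Lemma~\ref{abort}. Because~$|1-\rho z|\geq1/T$, the quantities in Lemma~\ref{one} are smooth functions of~$\mb g$ with Lipschitz constants polynomial in~$T$. Lemma~\ref{fresh} therefore gives the first claim. Applying~(iii)~$k$ times, starting from~$\alpha\leq T$, gives the second.

Let double primes denote values after stage~3, and let unprimed symbols refer to the end of stage~1. The projection~$P''-P$ has its range in the active unknown domain, so $\|(P''-P)\mb y\|\leq\alpha$. The identities
\[
\mb y''-\mb y=\rho Y''V(P''-P)\mb y,\qquad\mb w''-\mb w=(I-P'')(\mb y''-\mb y)-(P''-P)\mb y
\]
bound both changes by~$(T+1)\alpha$.
\end{proof}

Now run the protocol with extended turns for a fixed source. Let~$\mc F_t$ be the history after~$t$ turns, and let~$Y_t,M_t$ be the corresponding matrices. We can identify the posterior mean of the entire resolvent.
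\begin{lem}\label{mean}
For each~$0\leq t\leq r$, the matrix $\E[R\mid\mc F_t]-Y_t$ is negligible.
\end{lem}
\begin{proof}
Fix a standard basis vector~$\mb v$. As a separate experiment, continue from~$\mc F_t$ with~$\lceil kT\rceil+1$ silent turns for the source~$\mb v$, and let~$\mb y$ be the final estimate. By Lemma~\ref{turn} and~(i), $\E[\mb y\mid\mc F_t]-Y_t\mb v$ is negligible.

Each silent turn after the first begins with all but a negligible part of the residual on the active side. By~(ii), such a turn multiplies~$\E\|\mb w\|^2$ by at most~$\rho^2$, up to a negligible error. Since $T^2\rho^{2kT}\leq T^2e^{-2k}$, the final residual is negligible, and by~\eqref{basic} so is~$R\mb v-\mb y$. Summing over the~$2d$ basis vectors completes the proof.
\end{proof}

It follows that each turn uncovers only a constant amount of the solution, whose expected squared norm is of order~$T$.
\begin{lem}\label{progress}
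Under~\eqref{cond}, every unit vector~$\mb b$ supported on one side satisfies
\[
\E\big\|\E[R\mb b\mid\Pi]\big\|^2\leq50r\qquad\text{and}\qquad\E\big\|\E[R^*\mb b\mid\Pi]\big\|^2\leq50r .
\]
\end{lem}
\begin{proof}
Use the source~$\mb b$ and consider turn~$t+1$. For~$0\leq j<k$, let~$\alpha_j$ be the norm of the active residual after~$j$ queries, and let~$\Delta_j$ be the change in~$\mb y$ caused by the next query.

Throughout stage~1, the matrix~$Y-Y_t$ has rank at most~$k$ and norm at most~$2T$. Thus $\tr M\leq\tr M_t+4kT\leq\tr M_t+d$. By~(iii) and~\eqref{basic}, $\E[\alpha_j^2\mid\mc F_t]\leq4^{-j}\,\mb b^*M_t\mb b$ up to a negligible error. By Lemma~\ref{mean}, $M_t$ differs negligibly from~$\E[M_\infty\mid\mc F_t]$. Up to negligible terms,~(iv), the Cauchy--Schwarz and Jensen inequalities, and Lemma~\ref{moments} now give
\[
\E\|\Delta_j\|^2\leq\frac{2\cdot4^{-j}}d\,\E\big[(\mb b^*M_t\mb b)(\tr M_t+d)\big]\leq2\sqrt2(\sqrt6+1)\,4^{-j}\leq10\cdot4^{-j}.
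\]
Summing~$L^2$ norms over~$j$ and using Lemma~\ref{turn}, the~$L^2$ norm of~$(Y_{t+1}-Y_t)\mb b$ is at most~$2\sqrt{10}$ plus a negligible term.

By Lemma~\ref{mean}, the martingale~$\E[R\mb b\mid\mc F_t]$ therefore has increments of~$L^2$ norm at most~$7$, once~$C_0$ is large. It starts at~$\mb b$, by phase invariance, so its final second moment is at most~$1+49r$. The board~$\Pi$ is $\mc F_r$-measurable, and Jensen's inequality gives the first claim.

The matrix~$V^*$ has the same form as~$V$, built from the Haar matrices~$U_i^*$ with the two sides exchanged. The first claim, applied to that game with the same protocol, gives the second.
\end{proof}

\subsection{Main Results}
We now embed the game in a ridge regression problem on a path.
\begin{theorem}\label{lower}
There are absolute constants~$c,C>0$ with the following property. Let~$Q\geq C$ and~$B\geq p$. Let the network be a bidirected path with~$n\geq C\log Q$ nodes and~$m$ samples per node, so that~$D=n-1$ and~$N=nm$. Then every randomized algorithm that is $1$-accurate for ridge regression uses at least
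\[
c\left(D+\frac1{\log^6Q}\min\left\{\Big(\frac{D^4Q^2}{B}\Big)^{1/5},\ \frac{N^2}B,\ \frac{p^2}B\right\}\right)
\]
rounds.
\end{theorem}
\begin{proof}
Let~$K$ be the number of rounds. First, give the leftmost~$\lfloor n/3\rfloor$ nodes only the feature~$\sqrt\mu\,\mb e_1$, with a common random response~$\pm1$, and give the other nodes zero samples. Then~$\|\mb x^*\|\geq\sqrt Q/6>1$, and the sign of~$\mb x^*$ is that of the response. The last node must learn about this sign, so~$K\geq2n/3$.

\emph{Parameters.} For a large constant~$C_2$, set
\[
k=\lceil C_0\log Q\rceil,\qquad T=\frac1{C_2k^6}\min\left\{\Big(\frac{Q^2}{nB}\Big)^{1/5},\frac{\min\{N,p\}^2}{nB}\right\},\qquad d=\big\lceil C_1k^2\sqrt{nBT}\big\rceil .
\]
It suffices to prove~$K>nT/24000$. By the first paragraph, we may assume~$T\geq8000$. Since~$T\leq p^2/(nB)\leq nB$, we have~$d\geq C_1k^2T$. For~$C_2$ large enough, the definitions also give
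\begin{equation}\label{fit}
12kd\leq\min\{N,p\},\qquad48k^3dT^2\leq Q .
\end{equation}
In particular~$d\leq Q$, so~$k\geq C_0\log d$.

\emph{The instance.} Identify~$4kd$ of the real coordinates with $(\mb x_0,\dots,\mb x_{2k-1})\in(\mathbb C^d)^{2k}$. Define a unitary map by $(\mc U\mb x)_i=U_i\mb x_{i-1}$, with block indices modulo~$2k$. Let~$\mb b$ be a standard basis vector in block~$0$. The $i$th block of $\|\mb x-\mc U\mb x-\mb b\|^2$ consists of~$2d$ real least-squares rows of norm~$\sqrt2$, and it depends only on~$U_i$.

Cut~$k$ consecutive segments of~$\lfloor n/(3k)\rfloor$ nodes from each end of the path. The left segments are the parties of side~$0$, and the right segments are those of side~$1$. Each segment has at least~$N/(6k)$ sample slots. By~\eqref{fit}, it can hold the same number~$\nu\geq N/(24kd)$ of copies of each of its rows. Multiply the rows and their responses by~$\beta>0$, and fill all other slots with zeros. Then
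\[
f(\mb x)=\frac{\nu\beta^2}{2N}\|\mb x-\mc U\mb x-\mb b\|^2+\frac\mu2\|\mb x\|^2 .
\]
Put~$q=\rho^{1/k}$, and choose~$\beta$ so that $\mu N/(\nu\beta^2)=(1-q)^2/q$. Since~$1-q\geq1/(kT)$, we have $\beta^2\leq24k^3dT^2/Q\leq\frac12$. The instance therefore satisfies Assumption~\ref{a1}.

The normal equations read $(I-q\mc U^*)(I-q\mc U)\mb x^*=q(I-\mc U^*)\mb b$, and their solution is
\[
(1+q)\mb x^*=q(I-q\mc U)^{-1}\mb b-(I-q\mc U^*)^{-1}\mb b+\mb b .
\]
On blocks~$0$ and~$k$, the map~$\mc U^k$ acts as~$V$. The restriction~$\overline{\mb x}$ of~$\mb x^*$ to these two blocks thus satisfies
\begin{equation}\label{sol}
(1+q)\overline{\mb x}=qR\mb b-R^*\mb b+\mb b .
\end{equation}
The vectors~$V^j\mb b$, $j\in\mathbb Z$, are orthonormal in~$L^2$ by phase invariance. Hence
\begin{equation}\label{size}
\E\|\overline{\mb x}\|^2=\frac{q^2+\rho^2}{(1+q)^2(1-\rho^2)}\geq\frac T{16}.
\end{equation}

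\emph{Simulation.} Suppose that~$K\leq nT/24000$. Fix the algorithm's randomness so that the mean squared error of one middle node, over the random instance, is at most one. We convert the algorithm into a protocol by the usual delay argument; compare~\cite{DasSarma}.

The~$n'\geq n/3$ middle nodes have known data. Write on the board every message that a segment sends to a node outside itself. This takes at most $4kKB\leq d^2/(C_1k)$ bits, and the board determines the states of all middle nodes. A message needs~$n'$ rounds to cross the middle. Either side can therefore simulate a phase of~$n'$ rounds in one turn, using only what the other side wrote in earlier phases. The resulting protocol has $r=2\lceil K/n'\rceil\leq T/2000$ turns, so~\eqref{cond} holds.

By~\eqref{sol} and Lemma~\ref{progress}, $\E\|\E[\overline{\mb x}\mid\Pi]\|^2\leq(\sqrt{50r}+1)^2\leq66r$. The output~$\widehat{\mb x}$ of the chosen middle node is a function of~$\Pi$, so~\eqref{size} gives
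\[
\E\|\widehat{\mb x}-\mb x^*\|^2\geq\E\|\overline{\mb x}\|^2-\E\big\|\E[\overline{\mb x}\mid\Pi]\big\|^2\geq\frac T{16}-\frac{66T}{2000}>1 .
\]
This contradiction proves the theorem.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} together establish~\eqref{law}.

\end{document}
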